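# Tight error bounds for stochastic OT error-driven ranking algorithms on noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magri (2015, *J. Log. Comput.*) shows that the error-driven learner of Optimality Theory (OT) tolerates bounded stochastic perturbations, and that each corrupted piece of data costs it a number of errors at most quadratic in the number $n$ of constraints. This article determines the worst-case expected number of errors of the same learner up to an absolute constant factor, for every distribution of the perturbations and in the presence of both adversarial and random corruption. The cost of a corrupted piece of data is linear in $n$. It is independent of $n$ in the long run when corruption is random and spread thinly over the constraints. Gaussian perturbations cost an order of $n^2\sqrt{\ln T}$ errors in $T$ iterations. The dependence on the amount of constraint promotion is shown to be tight, and asymptotically exact leading constants are obtained for bounded and Gaussian perturbations.

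*Keywords:* Optimality Theory, error-driven learning, noise robustness, stochastic tolerance, lower bounds.

A grammar in *Optimality Theory* (OT; [11]) is a ranking of $n$ constraints. An *error-driven ranking algorithm* (EDRA) looks for that ranking by making a small adjustment after each error: it demotes the constraints responsible for the error and promotes those that would have prevented it ([2, 7, 13]). The ratio of promotion to demotion is set by a *calibration constant* $c<1$. Two things can interfere with this process. The learner may be *stochastic*, in which case its ranking is randomly perturbed each time it is used ([2, 3]). And some of the data may be *corrupted*.

Magri [8] proves that neither is fatal. Perturbations bounded by $\Delta$ add at most $\Delta n(n-1)/(1-c)$ to the error bound, and $\delta$ corrupted data add at most $\delta n(n-1)/(1-c)$. Is the cost of a corrupted datum really quadratic? What happens when corruption never stops? What happens with the unbounded Gaussian perturbations used in practice? And is the factor $1/(1-c)$ needed? This article answers these questions by showing that the worst-case expected number of errors in $T$ iterations is, up to an absolute constant factor,

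$$\min\left\{T,\ \frac{n^2\,\gamma(T/n)+n\delta+n\eta T}{1-c}\right\}.$$

Here $\gamma$ is an explicit function of the distribution of the perturbations, $\delta$ counts the adversarially corrupted data, and $\eta$ is the rate at which random corruption works against any *single* constraint. The upper bound holds for all $n$ and all $c<1$. The lower bound holds for $n\ge16$ unless $c$ is exponentially close to 1.

Section 1 describes the learning setting and Section 2 reviews earlier work. Section 3 establishes the new error bound. Section 4 matches it with a lower bound, which yields the main result (Theorem 2). Section 5 turns to the leading constants and to constraint promotion. Section 6 concludes. The longer proofs are in the appendices.

## 1 The learner and its training data

There are $n\ge2$ constraints, numbered so that the target ranking is $C_1\gg C_2\gg\dots\gg C_n$. A piece of data is a *comparison triplet*, made of an underlying form, a winner and a loser. It affects the learner only through two disjoint sets: the set $W$ of constraints that prefer the winner and the set $L$ of those that prefer the loser. I therefore write a triplet as $[W\mid L]$. As in [8], no assumptions are made on the content of the constraints, so any pair of disjoint sets may occur.

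The learner is the one studied in [8]. It stores a *ranking value* $\theta_k$ for each constraint $C_k$. The value after $t$ iterations is $\theta_k^t$, and $\theta_k^0=0$. At each iteration, the learner receives a triplet $[W\mid L]$ and draws independent *perturbations* $\epsilon_1,\dots,\epsilon_n$ from a fixed distribution on the real line. A constraint $C_k\in L$ is *undominated* if

$$\theta_k+\epsilon_k\ \ge\ \max_{C_h\in W}(\theta_h+\epsilon_h),\tag{1}$$

where the maximum over the empty set is $-\infty$. If some constraint is undominated, the learner has made an *error* and performs an *update*. It lowers the value of each undominated constraint by 1 and raises the value of each member of $W$ by $c/|W|$, where $0\le c<1$. The *deterministic* learner is the case where all perturbations are zero. The number of errors in the first $T$ iterations is denoted by $N_T$.

A triplet is *pristine* if $L$ is empty or the highest member of $W\cup L$ in the target ranking belongs to $W$. Otherwise it is *corrupted*. The triplets are supplied by a *trainer*, which may be random and may depend on everything that happened at earlier iterations. The current perturbations are drawn afresh after the trainer has made its choice. The trainer designates each corrupted triplet as either adversarial or accidental, subject to two conditions.

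- At most $\delta$ triplets are *adversarial*.
- For each iteration and each $k$, the conditional probability, given the past, that the triplet is *accidental* and has $C_k\in L$ is at most $\eta$.

Here $\delta\ge 0$ is an integer and $0\le\eta\le1$. The learner knows neither these parameters nor which triplets are corrupted. The noisy setting of [8] is the case $\eta=0$. When $\eta>0$, infinitely many triplets may be corrupted.

The distribution of the perturbations enters the analysis through the difference of two independent perturbations $\epsilon,\epsilon'$. For $g\ge0$, let

$$q(g)=\Pr(\epsilon-\epsilon'>g),\qquad p(g)=\Pr(\epsilon-\epsilon'\ge g).\tag{2}$$

By symmetry, $q(g)\le\frac12\le p(0)$. Finally, $M(T)$ is the supremum of the expectation $\mathbb E N_T$ over all trainers with parameters $\delta$ and $\eta$.

## 2 Review of the available error bounds

Every update removes at least 1 from the sum of the ranking values and returns at most $c$. Hence, as observed in [7],

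$$(1-c)\,N_T\ \le\ -\sum_{k=1}^n\theta_k^T.\tag{3}$$

An update that demotes a single constraint and has $W\neq\emptyset$ lowers the sum by exactly $1-c$.

Tesar and Smolensky [13] show that the deterministic learner on pristine data never takes $\theta_k$ below $-(k-1)$. Magri [8, Theorems 2 and 3] extends this invariant in two directions and combines it with (3). He obtains

$$N_T\le\frac{(\frac12+\Delta)\,n(n-1)}{1-c}\tag{4}$$

for pristine data and perturbations in $[-\Delta,\Delta]$, and

$$N_T\le\frac{(\frac12+\delta)\,n(n-1)}{1-c}\tag{5}$$

for the deterministic learner with $\delta$ corrupted triplets. These guarantees underlie the comparison between OT and Harmonic Grammar in [9]. When $c=\Delta=\delta=0$, they are attained on the diagonal matrices of [12]. For $0<c<1$, the evidence offered in [8] that promotion must worsen the bounds comes from simulations on Pater's matrices [10].

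A linear cost of corruption is known in two neighbouring problems. The LEVEL algorithm of Emamjomeh-Zadeh, Wei, Luo and Kempe [5] for sleeping bandits is a close relative of the deterministic demotion-only EDRA. Its loss is at most $n$ times that of the best ranking, plus $O(n^2)$. The case $c=\Delta=0$ of bound (10) below should thus be regarded as the OT counterpart of their result. Alon, Moran and Moran [1] show that learning an order from pairwise counterexamples, $\delta$ of them false, takes $\Theta(n\log n+n\delta)$ queries. Neither work treats calibrated promotion or perturbed ranking values. Boersma and Pater [4] study convergence with perturbations for Harmonic Grammar rather than for OT.

## 3 Stochastic tolerance and noise robustness

Fix a *margin* $g\ge0$, which is a parameter of the analysis only. Call a demotion of $C_k$ at iteration $t$ *exceptional* in either of two cases:

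- the triplet is accidental;
- the triplet is pristine and $\theta_h^{t-1}-\theta_k^{t-1}>g$, where $C_h$ is the highest member of $W$ in the target ranking.

An exceptional demotion lets a constraint sink further than it should, and that constraint can later drag others down. But it can only drag down constraints below it in the target ranking. The effects of exceptional demotions therefore accumulate only when they occur in the right order.

To make this precise, call a *chain* a sequence $(t_1,k_1),\dots,(t_j,k_j)$ with $t_1<\dots<t_j$ and $k_1\le\dots\le k_j$ such that each $C_{k_i}$ is exceptionally demoted at iteration $t_i$. Let $\Lambda(t,k)$ be the greatest length of a chain with all $t_i\le t$ and all $k_i\le k$. The next lemma refines the invariant of [8, 13]. Adversarial triplets are charged to a single counter shared by all the constraints, in the manner of the analysis of LEVEL [5].

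**Lemma 1.** *Let $\delta_t$ be the number of adversarial triplets among the first $t$. In every run, for all $t$ and $k$,*

$$\theta_k^t\ \ge\ -(k-1)(1+g)-\delta_t-\Lambda(t,k).\tag{6}$$

The longest chain is not much longer than the number of exceptional demotions that one constraint alone can be expected to suffer.

**Lemma 2.** *Let $\lambda=T\,(q(g)+\eta)$. For every trainer,*

$$\mathbb E\,e^{\Lambda(T,n)}\ \le\ \exp\big(2\lambda+3\sqrt{n\lambda}\big).\tag{7}$$

Both lemmas are proved in Appendix A. Summing (6) over $k$ and using (3) gives, in every run,

$$(1-c)\,N_T\le\tfrac12(1+g)\,n(n-1)+n\delta+n\Lambda(T,n).\tag{8}$$

Jensen's and Markov's inequalities applied to (7) now yield the error bound.

**Theorem 1.** *Consider any distribution of the perturbations, any $0\le c<1$ and any trainer. For every $g\ge0$, with $\lambda=T(q(g)+\eta)$,*

$$\mathbb E N_T\ \le\ \frac1{1-c}\Big(\underbrace{\tfrac12n(n-1)}_{(a)}+\underbrace{\tfrac12g\,n(n-1)}_{(b)}+\underbrace{n\delta}_{(c)}+\underbrace{2n\lambda+3n\sqrt{n\lambda}}_{(d)}\Big).\tag{9}$$

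*For every $s>0$, the probability that $N_T$ exceeds the right-hand side by more than $ns/(1-c)$ is at most $e^{-s}$.*

Term (a) is the classical bound. Term (b) pays for the perturbations within the margin, term (c) for the adversarial triplets, and term (d) for the remaining perturbations and the accidental triplets. Three special cases show how the theorem relates to (4) and (5).

*Bounded perturbations.* Suppose that the perturbations lie in $[-\Delta,\Delta]$ and that $\eta=0$. With $g=2\Delta$, no demotion is exceptional. By (8), every run of any length satisfies

$$N_T\ \le\ \frac{(\frac12+\Delta)\,n(n-1)+n\delta}{1-c}.\tag{10}$$

This contains (4) and divides the noise term of (5) by $n-1$.

*Diffuse corruption.* Dividing (9) by $T$ and letting first $T$ and then $g$ tend to infinity shows that, for any distribution of the perturbations,

$$\limsup_{T\to\infty}\frac{\mathbb EN_T}{T}\ \le\ \frac{2n\eta}{1-c}.\tag{11}$$

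Suppose for instance that the triplets are drawn independently and each is corrupted with probability $r$. Suppose also that a corrupted triplet has any given constraint in $L$ with probability at most $\ell/n$. Then $\eta=r\ell/n$, and the long-run error rate is at most $2r\ell/(1-c)$ *whatever the number of constraints*. By contrast, applying (5) to the corrupted triplets actually received becomes uninformative once $r$ is of order $1/n^2$. A bound that charges $n$ errors to each of them becomes uninformative once $r$ is of order $1/n$.

*Gaussian perturbations.* If the perturbations are Gaussian with standard deviation $\sigma>0$, then $q(g)\le\frac12e^{-g^2/(4\sigma^2)}$. Let $\eta=0$ and $T\ge n$. The choice $g=2\sigma\sqrt{\ln(T/n)}$ gives $\lambda\le n/2$, and so

$$\mathbb EN_T\ \le\ \frac{\sigma\,n(n-1)\sqrt{\ln(T/n)}+4n^2+n\delta}{1-c}.\tag{12}$$

It is remarked in [8] that (4) carries over to Gaussian perturbations with high probability. That remark needs a finite horizon. Indeed, a triplet with $L\ne\emptyset$ has a positive error probability at every ranking vector, so repeating it forever almost surely produces infinitely many errors. Section 5 shows that (12) gives the true worst-case rate of growth.

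In some implementations the loser is selected using the current perturbations, so that the triplet depends on them. Theorem 1 covers this variant too, with $(n-1)q(g)$ in place of $q(g)$; see Appendix A.

## 4 Tightness of the error bound

The margin should balance terms (b) and (d) of (9). This leads to the function

$$\gamma(\tau)=\min\{g\ge1:\ \tau\,q(g)\le g\}.\tag{13}$$

The minimum exists because $q$ is non-increasing and right-continuous. Its behaviour for some familiar distributions is as follows.

| Perturbations | $\gamma(\tau)$ as $\tau\to\infty$ |
|---|---|
| none | $1$ |
| bounded by $\Delta$ | at most $\max\{1,2\Delta\}$ |
| Gaussian with standard deviation $\sigma$ | $(2+o(1))\,\sigma\sqrt{\ln\tau}$ |
| Gumbel with scale $b$ | $(1+o(1))\,b\ln\tau$ |
| $q(g)$ of order $g^{-\alpha}$ | of order $\tau^{1/(1+\alpha)}$ |

The lower bound has two ingredients. The first says that a single constraint with a low value can be used to drag many others down, at a cost of about $1/(1-c)$ errors per constraint and per unit of depth. The proof is in Appendix B.

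**Lemma 3.** *Let $m\ge4$ constraints $B_1\gg\dots\gg B_m$, listed in the target order, have current values $-D,0,\dots,0$, where $D\ge0$. Let $g\ge0$ and*

$$K=\frac{(\frac m2-1)\,D+\frac12\,g\,m(m-3)}{1-c+m\,2^{4-m}}.\tag{14}$$

*Training can be continued with pristine triplets in such a way that, as long as fewer than $K$ further errors have occurred, each iteration is an error with conditional probability at least $p(g)/3$.*

The second ingredient says that a constraint with a low value can be produced, whatever the distribution of the perturbations and the amount of promotion. The proof is in Appendix C.

**Lemma 4.** *Let $T\ge n\ge16$ and*

$$D^*=\max\big\{\,n\gamma(T/n),\ \min\{\delta,\lfloor T/2\rfloor\},\ \eta T\,\big\}.$$

*There is a trainer that uses at most $T/2$ iterations, involves only $C_1,\dots,C_{\lfloor n/2\rfloor}$, and leaves one of these constraints at a value $-D\le0$ with $\mathbb E\min\{D,D^*\}\ge D^*/3072$.*

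Together with Theorem 1, these lemmas give the main result.

**Theorem 2.** *Consider any distribution of the perturbations and any $\delta$, $\eta$, $T\ge1$ and $0\le c<1$. Let*

$$F=\min\left\{T,\ \frac{n^2\gamma(T/n)+n\delta+n\eta T}{1-c}\right\}.\tag{15}$$

*Then $M(T)\le6F$. If $n\ge16$ and $1-c\ge2^{-n/4}$, then also $M(T)\ge10^{-6}F$.*

*Proof.* Write $\gamma=\gamma(T/n)$. For the upper bound, take $g=\gamma$ in (9), so that $\lambda\le n\gamma+\eta T$. Since $\sqrt{n\lambda}\le(n+\lambda)/2$ and $\gamma\ge1$, the expression in parentheses in (9) is at most

$$n^2\gamma+n\delta+\tfrac72n\lambda+\tfrac32n^2\ \le\ 6n^2\gamma+n\delta+\tfrac72n\eta T.$$

Also $N_T\le T$. Hence $M(T)\le 6F$.

For the lower bound, suppose first that $T<n$. At iteration $k$, present $[C_k\mid C_{k+1},\dots,C_n]$. By induction, the values of $C_k,\dots,C_n$ are exchangeable random variables just before that iteration. So $C_n$ is undominated with probability at least $\frac12$, and $M(T)\ge T/2$.

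Suppose now that $T\ge n$. Run the trainer of Lemma 4. Then apply Lemma 3 with $g=0$, taking for $B_1$ the constraint at value $-D$ and for $B_2,\dots,B_m$ the untouched constraints $C_{\lfloor n/2\rfloor+1},\dots,C_n$. As $m\ge n/2$ and $n\le2^{n/4}$,

$$m\,2^{4-m}\le8n\,2^{-n/2}\le8(1-c),\qquad\text{so}\qquad K\ge\frac{(n/4-1)D}{9(1-c)}\ge\frac{nD}{48(1-c)}.$$

At least $T/2$ iterations remain, and $p(0)/3\ge\frac16$. By the elementary inequality (A.1) of Appendix B, the expected number of further errors, given the first part of the run, is at least

$$\frac12\min\Big\{\frac T{12},\frac{nD}{48(1-c)}\Big\}\ \ge\ \frac1{96}\cdot\frac{\min\{D,D^*\}}{D^*}\cdot\min\Big\{T,\frac{nD^*}{1-c}\Big\}.$$

The last minimum is at least $F/3$, by the definition of $D^*$ and because $n\lfloor T/2\rfloor\ge T$. Taking expectations gives $M(T)\ge F/(96\cdot3072\cdot3)>10^{-6}F$. ■

## 5 Leading constants and the promotion amount

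The constants in Theorem 2 hold for all distributions and horizons at once, and I have not tried to optimize them. For bounded and Gaussian perturbations, much more precise statements are possible. The proof of the following theorem is in Appendix D.

**Theorem 3.** *Let $\eta=0$.*

*(i) Let $c=0$ and let the perturbations be bounded. Let $\kappa$ be the least positive integer with $p(\kappa)=0$. For every trainer, the total number of errors is almost surely at most*

$$\tfrac12\kappa\,n(n-1)+n\delta,\tag{16}$$

*and some trainer almost surely forces exactly this number.*

*(ii) Fix $0<c<1$. Let the support of the perturbations have minimum $-\Delta$ and maximum $\Delta$. With positive probability, and with certainty if $\Delta=0$, some trainer forces at least*

$$\big(1-O(n^{-1/2})\big)\,\frac{(\frac12+\Delta)\,n(n-1)+n\delta}{1-c}\tag{17}$$

*errors. The implied constant depends only on $c$.*

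*(iii) Let the perturbations be Gaussian with standard deviation $\sigma>0$. Fix $n\ge4$, $\delta$ and $0\le c<1$. Then*

$$\frac{\sigma\,n(n-3)}{1-c+n2^{4-n}}\ \le\ \liminf_{T\to\infty}\frac{M(T)}{\sqrt{\ln T}}\ \le\ \limsup_{T\to\infty}\frac{M(T)}{\sqrt{\ln T}}\ \le\ \frac{\sigma\,n(n-1)}{1-c}.\tag{18}$$

*If $c=0$, the limit exists and equals $\sigma n(n-1)$.*

In part (i), $\kappa=1$ for the deterministic learner and $\kappa=\lceil2\Delta\rceil$ for the uniform distribution on $[-\Delta,\Delta]$ with $\Delta>0$. Part (ii) says that (10) is asymptotically the best bound valid for every run.

Section 5 of [8] asks whether the growth of the error bounds with the calibration constant is an artefact of the analysis, and argues from simulations that it is not. Theorems 2 and 3 prove this and identify the rate. For large $n$, promotion multiplies the worst-case number of errors by precisely $1/(1-c)$. This applies equally to the errors needed for learning, to those due to the perturbations and to those due to adversarial corruption.

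## 6 Conclusions

The worst-case number of errors of the calibrated EDRA is given by the single expression (15), in which perturbations, adversarial corruption and accidental corruption contribute additively. The learner is more robust than (5) suggests. An adversarial triplet costs at most $n/(1-c)$ errors, and the long-run cost of diffuse random corruption does not grow with $n$ at all. Stochastic tolerance needs no assumption on the distribution of the perturbations: when $\eta=0$, the error rate always tends to zero, at a speed governed by $\gamma$.

The lower bounds have the usual limits of a worst-case analysis. They rely on freely chosen triplets and on a trainer that can observe the ranking values. Particular constraint sets can behave better, as the anti-Pater matrices of [8] show. The exact order of $M(T)$ when $1-c<2^{-n/4}$ is also left open.

## Appendix A. Bounds on the ranking values and on the chains

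*Proof of Lemma 1.* The proof is by induction on $t$, for all $k$ at once. The claim is clear for $t=0$. The right-hand side of (6) does not increase with $t$, so it suffices to consider a constraint $C_k$ that is demoted at iteration $t$. There are three cases.

If the triplet is adversarial, then $\delta_t=\delta_{t-1}+1$, which pays for the demotion.

If the demotion is exceptional, then $(t,k)$ extends every chain counted by $\Lambda(t-1,k)$. Thus $\Lambda(t,k)\ge\Lambda(t-1,k)+1$, which pays for the demotion.

Otherwise the triplet is pristine, and its highest winner-preferring constraint $C_h$ satisfies $h\le k-1$ and $\theta_k^{t-1}\ge\theta_h^{t-1}-g$. By the inductive hypothesis for $C_h$,

$$\theta_k^t\ \ge\ \theta_h^{t-1}-(1+g)\ \ge\ -h(1+g)-\delta_{t-1}-\Lambda(t-1,h).$$

This implies (6), because $\Lambda$ is non-decreasing in both arguments. ■

The next proof adapts the first-moment count used for increasing subsequences of random permutations ([6]).

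*Proof of Lemma 2.* Suppose that a pristine triplet with highest winner-preferring constraint $C_h$ demotes $C_k$ exceptionally. By (1), $\epsilon_k-\epsilon_h\ge\theta_h-\theta_k>g$. The index $h$ is fixed before the perturbations are drawn. Hence, given the past, the probability that $C_k$ is exceptionally demoted at iteration $t$ is at most $q(g)+\eta=\lambda/T$. (If the triplet may depend on the current perturbations, a union bound over $h$ gives $(n-1)q(g)+\eta$ instead.) If $\lambda=0$, there is nothing more to prove.

There are $\binom Tj\binom{j+n-1}j$ candidate chains of length $j$. The iterations in a candidate are distinct. By successive conditioning, it is a chain with probability at most $(\lambda/T)^j$.

Let $x=e-1$, and let $Z$ be the sum of $x^{\text{length}}$ over all chains within the first $T$ iterations, including the empty one. Every subsequence of a chain is a chain, so $Z\ge(1+x)^{\Lambda(T,n)}=e^{\Lambda(T,n)}$.

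For $0<y<1$ we have $\sum_j\binom{j+n-1}jy^j=(1-y)^{-n}$. Setting $y=z/(1+z)$ with $z>0$ gives $\binom{j+n-1}j\le(1+1/z)^j(1+z)^n$. Therefore

$$\mathbb EZ\ \le\ (1+z)^n\sum_{j\ge0}\frac{\big(x\lambda(1+1/z)\big)^j}{j!}\ \le\ \exp\big(x\lambda+x\lambda/z+nz\big).$$

For $z=\sqrt{x\lambda/n}$, the exponent is $x\lambda+2\sqrt{xn\lambda}\le2\lambda+3\sqrt{n\lambda}$. ■

## Appendix B. Dragging constraints down

I start with an elementary fact. Let $X$ be the number of successes in $t$ trials and let $s\ge0$ be an integer. Suppose that each trial succeeds with conditional probability at least $\pi>0$ as long as fewer than $s$ successes have occurred. Summing over the trials gives $\mathbb E\min\{X,s\}\ge t\pi\Pr(X<s)$. Also $s\ge\mathbb E\min\{X,s\}\ge s\Pr(X\ge s)$. Hence

$$\mathbb E\min\{X,s\}\ge\tfrac12\min\{t\pi,s\},\qquad\Pr(X<s)\le\frac s{t\pi}.\tag{A.1}$$

Now let $B_1\gg\dots\gg B_m$ be constraints listed in the target order. Fix a margin $g\ge0$ and an integer *width* $w\ge3$, and let $\rho=1/(w-1)\le\frac12$. For $2\le k\le m$, consider the pristine triplet

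$$R_k=[\,B_{k-1},\ B_{k+1},\dots,B_{\min\{k+w-1,\,m\}}\mid B_k\,].$$

These are the rows of Pater's matrices [10] with further irrelevant winner-preferring constraints added. A similar device is used in [7] to obtain exponentially many errors at the calibration threshold.

Let $\varphi_k=\theta(B_k)+(k-1)g$, where $\theta(B_k)$ is the current value of $B_k$. By *settling from $a$*, I mean the following procedure: while some $k>a$ has $\varphi_k\ge\varphi_{k-1}$, present $R_k$ for the largest such $k$. If it stops, then $\varphi_a>\varphi_{a+1}>\dots>\varphi_m$.

Settling promotes constraints as well as demoting them. Its net effect is controlled through the averages

$$P_m=\varphi_m,\qquad P_a=(1-\rho)\varphi_a+\rho P_{a+1}\quad(a<m).\tag{A.2}$$

In $P_a$, the weight of $\varphi_j$ is $(1-\rho)\rho^{j-a}$ for $a\le j<m$. The total weight of $\varphi_j,\dots,\varphi_m$ is $\rho^{j-a}$. The weighted mean of $j-a$ is therefore at most $\rho/(1-\rho)\le2\rho\le1$.

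**Fact 1.** *If $k$ is the largest index with $\varphi_k\ge\varphi_{k-1}$, then $R_k$ triggers an update with probability at least $p(g)/w$.*

*Proof.* We have $\theta(B_{k-1})-\theta(B_k)\le g$, and $\theta(B_j)\le\theta(B_k)$ for $j>k$. Let $J=\{k,\dots,\min\{k+w-1,m\}\}$ and write $\epsilon_j$ for the perturbation of $B_j$. An update occurs if $\epsilon_k=\max_{j\in J}\epsilon_j$ and $\epsilon_k-\epsilon_{k-1}\ge g$. The $|J|\le w$ events obtained by letting each member of $J$ play the role of $\epsilon_k$ are equally likely. Their union is the event $\max_{j\in J}\epsilon_j-\epsilon_{k-1}\ge g$, whose probability is at least $p(g)$. ■

**Fact 2.** *Let $a\le m-w$ and $k>a$. An update by $R_k$ raises $P_a$ by at most $\rho^{m-w-a}$.*

*Proof.* If $k+w-1<m$, the change in $P_a$ is

$$(1-\rho)\rho^{k-a}\Big(-1+\frac cw\big(\rho^{-1}+\rho+\rho^2+\dots+\rho^{w-1}\big)\Big).$$

This is not positive, since $\rho^{-1}=w-1$ and the remaining powers sum to at most 1. Otherwise only the $\varphi_j$ with $j\ge m-w$ change. Each rises by at most 1, and their total weight is $\rho^{m-w-a}$. ■

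*Proof of Lemma 3.* Take $w=3$, so that $\rho=\frac12$, and settle from 1. By Fact 1, it suffices to show that settling cannot stop after fewer than $K$ updates. Suppose it stops after $N$ updates. Initially $P_1\le-D/2+g$. By Fact 2, at the end

$$P_1\le-D/2+g+N2^{4-m}.$$

At the end, both the $\varphi_j$ and their weights in $P_1$ are non-increasing in $j$. Chebyshev's sum inequality thus gives $\sum_j\varphi_j\le mP_1$. Each update has lowered $\sum_j\varphi_j$ by exactly $1-c$. Therefore

$$-D+\tfrac12g\,m(m-1)-(1-c)N\ \le\ m\big(-D/2+g+N2^{4-m}\big),$$

which rearranges to $N\ge K$. ■

## Appendix C. Producing a constraint with a low value

*Proof of Lemma 4.* Let $u=\lfloor n/2\rfloor$, $\tau=T/n\ge1$ and $\gamma=\gamma(\tau)$. Note that $D^*\ge16$. There are four cases.

*Case 1: $D^*=n\gamma$ and $\gamma<8$.* Present $[C_k\mid C_{k+1},\dots,C_u]$ once for each $k=1,\dots,u-1$. Before the $k$th presentation, the values of $C_k,\dots,C_u$ are exchangeable. So each presentation demotes $C_u$ with probability at least $\frac12$, and $C_u$ is never promoted. Its final value $-D$ satisfies $D\le n\le D^*$ and $\mathbb ED\ge(u-1)/2\ge n/8\ge D^*/64$.

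*Case 2: $D^*=n\gamma$ and $\gamma\ge8$.* Since $q\le\frac12$, definition (13) gives $\gamma\le\tau/2$. Since $1\le\gamma/2<\gamma$, it also gives $\tau q(\gamma/2)>\gamma/2$. Let $s=\lfloor\gamma/8\rfloor\ge\gamma/16$. The trainer runs $S=\lfloor(u-1)/2\rfloor$ stages, where $n/8\le S\le n/4$. Stage $j$ has two parts:

1. present $[C_{2j-1}\mid C_{2j}]$ for $\lceil\tau\rceil$ iterations;
2. present $[C_{2j}\mid C_{2j+1},\dots,C_u]$ for $s$ iterations.

A stage takes at most $2\tau$ iterations, so all the stages take at most $T/2$.

The earlier stages treat $C_{2j-1},\dots,C_u$ symmetrically, so their values are exchangeable at the start of stage $j$. Hence $\theta_{2j-1}\le\theta_{2j}\le\theta_u$ holds at that moment with probability at least $\frac16$. Condition on any past for which it holds.

Each update in the first part raises $\theta_{2j-1}-\theta_{2j}$ by at most 2. As long as fewer than $2s$ updates have occurred, this difference is at most $4s\le\gamma/2$, and the probability of an update is at least $q(\gamma/2)$. By (A.1), the probability of fewer than $2s$ updates in the first part is at most $2s/(\gamma/2)\le\frac12$.

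If there are at least $2s$ updates, the second part starts with $\theta_u-\theta_{2j}\ge2s$. This difference falls by at most 2 per iteration, so it stays non-negative throughout. Each of the $s$ iterations then demotes $C_u$ with probability at least $\frac12$.

Each stage thus demotes $C_u$ at least $s/24$ times in expectation, and $C_u$ is never promoted. Its final value $-D$ satisfies $D\le Ss\le D^*$ and $\mathbb ED\ge Ss/24\ge n\gamma/3072$.

*Case 3: $D^*=\min\{\delta,\lfloor T/2\rfloor\}$.* Call a *push* the following triplet on $C_1,C_2,C_3$: one of them with the least current value forms $W$, and the other two form $L$. A push never raises $\theta_1+\theta_2+\theta_3$. With probability at least $\frac13$, the member of $W$ receives the least of the three perturbations. Both other constraints are then demoted, and the sum falls by $2-c\ge1$. If this happens $X$ times, the least of the three values is some $-D$ with $D\ge X/3$.

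Present $D^*$ pushes, designating the corrupted ones as adversarial. Then $X\le D^*$ and $\mathbb E\min\{D,D^*\}\ge\mathbb EX/3\ge D^*/9$.

*Case 4: $D^*=\eta T$.* At each of $\lfloor T/2\rfloor\ge T/3$ iterations, present a push with probability $\eta$, and otherwise a triplet with $L=\emptyset$. Designate the corrupted pushes as accidental. Define $X$ and $D$ as in Case 3, and let $s=\lceil D^*\rceil\le3D^*$. By (A.1) with $\pi=\eta/3$,

$$\mathbb E\min\{D,D^*\}\ \ge\ \tfrac13\,\mathbb E\min\{X,s\}\ \ge\ D^*/54.\qquad■$$

## Appendix D. Leading constants

*Proof of Theorem 3(i).* When $c=0$, all ranking values are integers. Take $g=\kappa-1$. An exceptional demotion requires two perturbations to differ by at least $\kappa$, which has probability zero. So (8) gives the upper bound.

For the lower bound, use Appendix B with $B_k=C_k$, $m=n$, $w=3$ and the same $g$. Note that $p(g)>0$. By Fact 1 and the upper bound, every settling stops almost surely. When settling from 1 stops, consecutive values differ by at least $\kappa$.

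Repeat the following $\delta$ times: settle from 1, then present the corrupted triplet $[C_n\mid C_1]$. That triplet almost surely triggers an update, because $\theta_1-\theta_n\ge\kappa$. Finally, settle from 1 once more. At the end $\theta_k\le-\delta-(k-1)\kappa$ for all $k$. Each update has lowered the sum of the values by exactly 1, so the number of updates is at least (16). ■

*Proof of Theorem 3(ii).* Settling only guarantees gaps greater than $g$ between consecutive values, whereas (17) needs gaps close to $1+g$. The idea is to lift each constraint in small steps until it can just be demoted once more. A few constraints at the bottom of the ranking are kept in reserve to pay for these steps.

Let $g=2\Delta(1-1/n)$, so that $p(g)>0$. Set

$$w=\lceil\sqrt n\,\rceil,\quad\rho=\frac1{w-1},\quad r=\lceil2(w/c+1)\rceil,\quad m=n-1-r,\quad A=m-2w.$$

We may assume that $n$ is large enough, in terms of $c$ alone, that $\rho\le\frac1{18}$, $A\ge2$ and $n^2\rho^{w-1}\le1-c$. Let $B_k=C_{k+1}$ for $1\le k\le m$, and call the last $r$ constraints the *reserve*. The notation $R_k,\varphi_k,P_a$ is that of Appendix B.

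Consider the following script, in which every presentation is meant to demote all of $L$.

1. Present $[C_1\mid B_1,\dots,B_m]$.
2. Repeat $\delta$ times: settle from 1, then present the corrupted triplet $[B_m\mid B_1]$.
3. For $a=1,\dots,A$, carry out *phase $a$*. First settle from $a$. If now $\varphi_a-\varphi_{a+1}\ge1$, the phase is over. Otherwise present *lifts* until $\varphi_{a+1}\ge\varphi_a$, and then present $R_{a+1}$ once. A lift is the pristine triplet $[B_{a+1},\dots,B_{a+w}\mid C]$, where $C$ is a reserve constraint of greatest current value.

A phase contains at most $w/c+1$ lifts. They preserve the order $\varphi_{a+1}>\dots>\varphi_m$, so Fact 1 applies to the final $R_{a+1}$. They raise each $\varphi_j$ with $j>a$ by at most 2 in total, and hence raise $P_a$ by at most $2\rho$.

Call a lift *safe* if the value of $C$ is at least that of each of $B_{a+1},\dots,B_{a+w}$. The next two steps concern any initial part of the script whose lifts are all safe. The third step shows that the following lift is then safe too.

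*Step 1: the averages fall by almost 1 per phase.* No demotion in such an initial part is exceptional. By (8), it has at most $n^2(1+g+\delta)/(1-c)$ updates. Consider the average currently in use, which is $P_1$ during item 2 and $P_a$ during phase $a$. By Fact 2 and $a\le m-2w$, an update by some $R_k$ raises it by at most $\rho^w$. A corrupted update changes $P_1$ by at most $-(1-\rho)+\rho^w$. By the choice of $n$, all these terms $\rho^w$ add up to at most $\rho(1+g+\delta)$.

At the end of phase $a$,

$$\varphi_{a+1}\le\varphi_a-1,\qquad\varphi_j\le\varphi_a+1\quad(j>a+1).\tag{A.3}$$

This is clear if the phase has no lifts. Otherwise, after the last lift, $\varphi_j\le\varphi_{a+1}<\varphi_a+c/w$ for all $j>a$. The update by $R_{a+1}$ then lowers $\varphi_{a+1}$ by 1, raises $\varphi_a$ by $c/w$, and raises each other $\varphi_j$ by at most $c/w$. This gives (A.3).

By (A.3), $P_{a+1}\le\varphi_a-(1-2\rho)$. So at the end of phase $a$,

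$$P_a-P_{a+1}=(1-\rho)(\varphi_a-P_{a+1})\ge1-3\rho.$$

After item 1 of the script, $P_1\le-1+2\rho g$. Apart from the terms $\rho^w$, each completed phase lowers the average in use by at least $1-5\rho$, and the lifts of the current phase raise it by at most $2\rho$. Hence, at every moment of phase $a$,

$$P_a\ \le\ -(1-5\rho)a-(1-\rho)\delta+2\rho g+\rho(1+g+\delta).\tag{A.4}$$

*Step 2: the values fall too.* Lemma 1 gives $\theta(B_j)\ge-j(1+g)-\delta$, that is, $\varphi_j\ge-j-g-\delta$. Thus $P_{a+1}\ge-(a+2+g+\delta)$. Combining this with (A.2) and (A.4),

$$(1-\rho)\varphi_a=P_a-\rho P_{a+1}\le-(1-9\rho)(a+\delta)+4\rho g.$$

Since $\rho\le\frac1{18}$, at every moment of phase $a$,

$$\varphi_a\ \le\ -(1-9\rho)(a+\delta)+g\ \le\ -a/2+g.\tag{A.5}$$

*Step 3: every lift is safe.* Just before a lift in phase $a$, every $j>a$ has $\varphi_j<\varphi_a$. So (A.5) gives $\theta(B_j)<\varphi_a-ag\le-a/2$. The reserve has so far been demoted at most $a(w/c+1)\le ar/2$ times in total, so its greatest value is at least $-a/2$. The lift is therefore safe. By induction, all lifts are safe, and the whole script is finite.

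Each presentation in the script has the intended effect with positive probability. For the triplets $R_k$, this is Fact 1. In every other triplet, all values in $L$ are at least as large as all values in $W$. It then suffices that the perturbations in $L$ be at least as large as those in $W$, which has positive probability by symmetry. When $\Delta=0$, all these effects are certain. The learner thus follows the script with positive probability, and with certainty if $\Delta=0$.

*Step 4: counting the errors.* The constraint $B_a$ is not touched after phase $a$. By (A.5), its final value is at most $-(1-9\rho)(a+\delta)-(a-2)g$ for $a\le A$. For $j>A$, (A.3) and (A.5) give $\theta(B_j)\le\varphi_A+1-Ag\le0$. The reserve values are not positive, and $C_1$ has value $c$.

The sum of all the values is $c-m$ after the first update, and each later update lowers it by exactly $1-c$. The number $N$ of errors therefore satisfies

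$$(1-c)N\ \ge\ -m+\sum_{a=1}^A\big((1-9\rho)(a+\delta)+(a-2)g\big).$$

As $A=n-O(\sqrt n)$, $\rho=O(n^{-1/2})$ and $g=2\Delta(1-1/n)$, this is (17), uniformly in $\Delta$ and $\delta$. ■

*Proof of Theorem 3(iii).* The upper bound follows from (12). For the lower bound, fix $0<\beta<1$ and let $g=2\sigma\sqrt{\beta\ln T}$. The standard Gaussian tail estimate gives $p(g)=T^{-\beta+o(1)}$. Apply Lemma 3 from the initial ranking vector, with $m=n$ and $D=0$. Then

$$K=\frac{\sigma\,n(n-3)\sqrt{\beta\ln T}}{1-c+n2^{4-n}},$$

and (A.1) gives $\Pr(N_T<K)\le3\lceil K\rceil/(Tp(g))\to0$. Hence $M(T)\ge(1-o(1))K$. Letting $\beta$ tend to 1 proves (18).

If $c=0$, the value $\theta_1$ stays at zero, so settling cannot stop until $\theta_k\le-(k-1)g$ for all $k$. That takes at least $\frac12g\,n(n-1)$ updates. The same argument with this number in place of $K$ shows that the limit is $\sigma n(n-1)$. ■
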